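# Earliest Arrival Flows with Many Sources and Exits on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study evacuation in continuous time, with any number of sources with given supplies and any number of uncapacitated exits. Parallel arcs are allowed. An earliest arrival flow can be computed in polynomial time on every minor-closed class that omits a forest, a Zadeh graph, and a four-row grid with an apex over its two middle rows. On every other minor-closed class, the arrival pattern of a network with $m$ arcs can have $m^{\Omega(\log m)}$ breakpoints. There, under the Exponential Time Hypothesis, even the least total time spent in the network up to a given horizon cannot be computed in time $m^{o(\log m)}$. Both lower bounds also hold for many sources and one exit on series-parallel graphs and on outerplanar graphs.

**Keywords:** flows over time, earliest arrival flows, evacuation, graph minors, polynomial algorithms

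## 1 Introduction

An evacuation plan should have brought as many people as possible to safety at every moment, since nobody knows how much time remains. Flows over time with this property are called *earliest arrival flows*. In a building or a town, the evacuees start in many places and may leave through many exits.

Ford and Fulkerson [8] reduce the problem for one deadline to a static minimum cost flow problem. Gale [9] proves that a single flow can be optimal for all deadlines, and Minieka [11] and Wilkinson [18] construct it from successive shortest paths. The networks of Zadeh [19] require exponentially many such paths. Disser and Skutella [4] show that the difficulty goes beyond output size: computing the average arrival time is NP-hard. For many sources, Baumann and Skutella [1] give an algorithm that is polynomial in the input and output size, and Schlöter and Skutella [16] give one that uses polynomial space. See [17] for a survey.

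Ruzika, Sperber and Steiner [15] obtain a polynomial algorithm by restricting the topology. Building on Bein et al. [2], they treat series-parallel graphs with one source and one sink. We ask whether their result extends to many sources, and which topologies make exact evacuation planning tractable.

**Our Contribution.** The *Zadeh graph* $Z_k$ consists of $k+1$ pairs of vertices, with all four edges between consecutive pairs. Let $Y_k$ be the grid with four rows and $k$ columns, together with one vertex adjacent to all vertices of rows 2 and 3. Assuming the Exponential Time Hypothesis (ETH) for the hardness part, we prove a dichotomy for all minor-closed classes.

- If the class omits a forest, some $Z_k$ and some $Y_k$, earliest arrival flows with arbitrarily many sources and uncapacitated exits can be computed in polynomial time (Theorem 1).
- Otherwise, with parallel arcs allowed, the arrival pattern can have $m^{\Omega(\log m)}$ breakpoints. Under ETH its integral up to a given horizon, a single number, cannot be computed in time $m^{o(\log m)}$ (Theorem 2).

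Theorem 1 covers, for example, grids of any fixed height with sources and exits anywhere. Adding a super-source to such a grid can create $Y_k$, so the proof has to use the special role of the terminals. Theorem 2 also applies with one exit to the series-parallel digraphs of [15], so their result does not extend to many sources.

We view minimum cost flows as monotone networks in the sense of Minty [12]. Analysing a long decomposition through disjoint paths and their adjacencies is a standard graph minor technique, used for instance in [3]. Encoding subset sums in a long sequence of augmentations is an idea of [4].

**Road Map.** Section 2 fixes the model and lists the results we use. Section 3 proves the polynomial bound and Section 4 the lower bounds. Section 5 concludes.

## 2 Preliminaries and Notation

A *network* is a digraph with $m$ arcs, which have nonnegative integer capacities and transit times. It has a set $S$ of *sources* with given supplies and a disjoint set of *exits*, which absorb any amount of flow. It *belongs to* a graph class if its underlying simple undirected graph does. Time is continuous.

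The *arrival pattern* $p(\theta)$ is the largest amount of flow that can reach the exits by time $\theta$. An earliest arrival flow attains $p(\theta)$ for all $\theta$. For a horizon $T$ put
$$W=\int_0^T p(\theta)\,d\theta .$$
If $b$ is the total supply, then $bT-W$ is the least possible total time spent in the network up to time $T$.

For $X\subseteq S$, let $o_X$ be the pattern with unlimited supplies at $X$ and none elsewhere. Attach a super-source $s$ to $X$ and a super-sink $t$ to the exits, or equivalently identify these two sets with $s$ and $t$. Let $f(v)$ be the minimum cost of a static $s$-$t$-flow of value $v$, with transit times as costs. By [7, 8],
$$o_X(\theta)=\max_v\,\bigl(\theta v-f(v)\bigr).\tag{1}$$
Thus the breakpoints of $o_X$ are the slopes of $f$.

**Fact A** [1]. An earliest arrival flow exists. The pattern $p$ consists of at most $|S|+1$ pieces, each of the form $o_X+\text{const}$. The pattern and an earliest arrival flow can be computed in time polynomial in the input size and the number of breakpoints of $p$.

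We merge all arcs between two vertices into one *edge* $e$ with a reference direction. Its cost is a convex piecewise linear function of its net flow $x_e$. The graph of the subdifferential is a *staircase* of horizontal and vertical *segments*, beginning and ending with a vertical ray. An arc in the reference direction contributes a horizontal segment whose height is its transit time and whose length is its capacity.

A *state* is a static $s$-$t$-flow $x$ together with a potential $\pi$ such that, for each edge $e$, the point $(x_e,\ \pi(\text{tail})-\pi(\text{head}))$ lies on its staircase. The second coordinate is the *tension*. By linear programming duality, $x$ occurs in a state with $\pi(s)-\pi(t)=\theta$ exactly when it is optimal in (1).

We need three results on graphs.

**Fact B** [13]. Graphs that exclude a fixed forest as a minor have bounded pathwidth.

**Fact C** [6, Lemma 7]. Suppose that a cycle contains $a,b,c,d$ in this order and that there are disjoint paths from $a$ to $c$ and from $b$ to $d$. Then there are four disjoint, pairwise adjacent, connected subgraphs containing $a,b,c,d$, respectively.

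Let $\Omega$ be a cyclically ordered set of vertices. A *cross* is a pair of disjoint paths whose ends alternate in $\Omega$ and whose inner vertices avoid $\Omega$.

**Fact D** (two paths theorem, [14]). A graph without a cross has a *flat drawing* in a disc, in the following sense. It is a union of edge-disjoint subgraphs, called *cells*. Vertices lying in $\Omega$ or in several cells are *nodes*, and each cell has at most three nodes. Each cell is represented by a closed disc with its nodes on the boundary. These discs meet each other and the outer boundary only in nodes, and $\Omega$ lies on the outer boundary in its given order.

Joining the nodes of each cell pairwise along the boundary of its disc gives a plane graph, the *skeleton*. A cell with three nodes is a face of it. A path between nodes *traces* a path of the skeleton with the same nodes. Disjoint paths between nodes have disjoint traces and never use edges of the same cell.

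## 3 Earliest arrival flows in polynomial time

**Theorem 1.** *Let $\mathcal C$ be a minor-closed class that omits a forest, some $Z_k$ and some $Y_k$. For networks in $\mathcal C$, the arrival pattern has $m^{O(1)}$ breakpoints. An earliest arrival flow and the value $W$ can be computed in polynomial time. The exponents depend on $\mathcal C$.*

Fix $k$ with $Z_k,Y_k\notin\mathcal C$. By Fact B there is a $w$ such that all graphs in $\mathcal C$ have path decompositions with bags of size at most $w-2$. All constants and exponents in this section depend only on $k$ and $w$.

By Fact A it suffices to bound the number of slopes of $f$ in the graph $H$ obtained by attaching $s$ and $t$. We may assume that $H$ is connected. The proof repeatedly finds potential differences that are monotone along a long sequence of states, and uses them to simplify a path decomposition.

### 3.1 Comparing states

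Perturb the staircases slightly, moving the end rays outwards. Make the heights of all horizontal segments linearly independent over $\mathbb Q$, and likewise the abscissas of all vertical segments. A small perturbation does not decrease the number of slopes, since $f$ changes arbitrarily little on its original domain.

For each slope choose one state, with a flow value outside the rational span of the abscissas. In such a state the edges on vertical segments contain no cut, and the edges on horizontal segments contain no cycle. Hence no edge is at a corner, and the edges on horizontal segments form a spanning tree. We call them *tight*.

A *family* is a set of these states, ordered by flow value. The *type* of a state on a subgraph lists the segments occupied by the edges of that subgraph. Our states have distinct types on $H$, so we have to count types.

Two vertices are *tied* in a family if their potential difference is constant on it. By linear independence they are then joined by the same tight path, on the same segments, in all its states. Whenever we pass to a subfamily we may contract such paths and discard loops, whose segments are constant. We use the potential of a fixed representative for a contracted vertex and continue to write $H$. Thus $H-\{s,t\}$ always belongs to $\mathcal C$.

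For states $\sigma\le\tau$ put $\varphi=\pi^\tau-\pi^\sigma$. An edge is *changed* if its two segments differ. Its flow and tension then move strictly in the same direction, and we orient it in the direction in which both increase. The digraph $D(\sigma,\tau)$ consists of these arcs and of both orientations of every unchanged tight edge.

**Lemma 1.** *The function $\varphi$ decreases strictly along changed arcs and is constant along the other arcs of $D(\sigma,\tau)$. Every vertex lies on a directed walk from $s$ to $t$.*

*Proof.* The first claim holds by definition. Contract the unchanged tight edges and delete the other unchanged edges. The result is connected and acyclic. On it, $x^\tau-x^\sigma$ is an $s$-$t$-flow of nonnegative value that is positive on every arc. Decompose this flow into paths. ∎

**Lemma 2.** *Let $\pi(u)-\pi(u')$ be monotone along a family that has at most $c$ types on a subgraph $B$. The family can be cut into at most $2c^2+1$ consecutive pieces such that, in each piece, either $u$ and $u'$ are tied, or no $D(\sigma,\tau)$ has a directed path in $B$ between them.*

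*Proof.* The restriction of $D(\sigma,\tau)$ to $B$ depends only on the two types. For each pair of types that gives such a path, fix one. For each of its edges choose a tension lying weakly between its two segments. The signed sum of these tensions gives a threshold that lies weakly between the values of $\pi(u)-\pi(u')$ in any two states of these types. Cut the family according to the position of $\pi(u)-\pi(u')$ among the at most $c^2$ thresholds. At a threshold the vertices are tied. In an open gap there is no such path. ∎

**Lemma 3.** *Consider $N>(2c^2)^q$ distinct words of a common length at most $c$, with at most $c$ letters per position. There are $q$ consecutive intervals of positions and at least $N^{1/q}/(4qc^{q+2})$ words, any two of which differ on each of these intervals.*

*Proof.* For a word, let $n_i$ be the number of words that share its first $i$ letters. For each $i$, at most $N/(2c)$ words have $n_i<n_{i-1}/(2c^2)$. Set all such words aside. At least $N/2$ remain.

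Put $R=N^{1/q}/(2c^2)>1$. For a remaining word let $i_0=0$, and let $i_j$ be the first index with $n_{i_j}\le n_{i_{j-1}}/R$. Then $n_{i_j}\ge n_{i_{j-1}}/N^{1/q}$, so $i_1,\dots,i_q$ exist. At least $N/(2c^q)$ words have the same indices.

Among these words, at most $N/R$ have prescribed letters on $(i_{j-1},i_j]$, because each class of equal prefixes of length $i_{j-1}$ contributes at most a fraction $1/R$ of its size. Select words greedily. Each choice rules out at most $qN/R$ words. ∎

We also use the argument of Erdős and Szekeres [5]. If the pairs of an ordered $N$-set are coloured with $g$ colours, some increasing sequence of at least $N^{1/g}$ elements has all its consecutive pairs in one colour. Indeed, label each element by the lengths of the longest such sequences ending in it, one for each colour. These labels are distinct.

### 3.2 Chains and strips

A *chain* is a sequence $B_0,\dots,B_{n+1}$ of edge-disjoint subgraphs with union $H$. Each vertex must lie in consecutive members, $s$ and $t$ must lie in all, and each *separator* $X_i=V(B_i)\cap V(B_{i+1})$ must have at most $w$ vertices. The *blocks* are $B_1,\dots,B_n$, and the type on the chain is the type on their union. Consecutive blocks form a *subchain*. The vertices of $U=X_0\cap X_n$ are the *apices*, and the *rank* is $\max_i|X_i\setminus U|$. Contracting edges turns a chain into a chain of at most the same rank.

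A chain of rank $r\ge1$ is *linked* if its blocks contain $r$ disjoint paths from $X_0$ to $X_n$ that avoid $U$. Fix such paths $P_1,\dots,P_r$, the *rows*, and let $v_i^a$ be the vertex of $P_a$ in $X_i$. A *linkage* of a subchain is any system of $r$ disjoint paths in it that avoid $U$ and join equally labelled vertices of its two end separators. A subchain may have the following *features*.

- Row $a$ *moves*: its two ends in the subchain are distinct.
- Rows $a$ and $b$ are *adjacent*: for some linkage, a path in the subchain joins paths $a$ and $b$ and otherwise avoids the linkage and $U$.
- An apex $h\ne s,t$ is *attached* to row $a$: for some linkage, a path in the subchain joins $h$ to path $a$ and otherwise avoids the linkage and $U$.

Features persist when a subchain is enlarged. A linked chain is *uniform* if all rows move and every block has all features of the whole chain. In a uniform chain, fix a component $\Sigma$ of $(B_1\cup\dots\cup B_n)-U$ that contains a row.

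**Lemma 4.** *There is a constant $n_0$ such that, in a uniform chain with more than $n_0$ blocks, the rows in $\Sigma$ can be numbered $1,\dots,\ell$ with the following properties.*

1. *Rows $a$ and $b$ are adjacent exactly when $|a-b|=1$.*
2. *If $\ell\ge4$, no apex other than $s,t$ is attached to any of the rows $3,\dots,\ell-1$.*
3. *For all but $n_0$ indices $i$, the graph $\Sigma\cap B_i$ has no cross with respect to $v_{i-1}^\ell,\dots,v_{i-1}^1,v_i^1,\dots,v_i^\ell$.*

*Proof.* Let tokens on distinct rows run from left to right, tracing disjoint paths. In any block we can move one token to an adjacent free row, join two tokens on adjacent rows by a rung, or join a token to an apex attached to its row. The other tokens follow the linkage that witnesses the feature.

Say that a subchain *exchanges* rows $a,b$ if it has disjoint paths in $\Sigma$ from label $a$ to label $b$ and from $b$ to $a$. Add an edge between the two left ends and one between the two right ends. These close $P_a$ and $P_b$ to a cycle. Fact C gives a $K_{2,2}$ minor between the left and right ends that does not use the added edges. So $k$ disjoint subchains exchanging the same two rows would give a $Z_k$ minor.

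(1) The adjacency graph of the rows in $\Sigma$ is connected. If it is not a path, it is a cycle or has a vertex of degree at least three. Two tokens can then be exchanged within a bounded number of blocks, which is impossible for large $n_0$.

(2) Suppose that $h$ is attached to a row $a\in[2,\ell-2]$ and $h'$ to a row $b\in[3,\ell-1]$, possibly with $h=h'$ or $a=b$. Use four tokens. Join consecutive tokens by rungs, move the second token to row $a$ and join it to $h$, then move the third to row $b$ and join it to $h'$. Do this $k$ times and connect $h$ to $h'$ through a further block. This gives a $Y_k$ minor. Hence one of the two ranges contains no attached row, and we reverse the numbering if necessary.

(3) It suffices to show that a cross in $B=\Sigma\cap B_i$ yields an exchange of rows $1$ and $\ell$ within a bounded distance of $B_i$. There is no cross for $\ell=1$, and for $\ell=2$ a cross is an exchange. Let $\ell\ge3$, and write $v^a=v_{i-1}^a$ and $\bar v^a=v_i^a$.

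On the left of $B$ add new vertices $u^1,\dots,u^\ell$, the paths $u^1\cdots u^\ell$ and $v^1\cdots v^\ell$, all edges $u^av^a$, and the edges $u^2v^1$ and $u^{\ell-1}v^\ell$. Add the mirror image on the right. Each added part consists of $\ell$ rows with noncrossing rungs, so it is obtained as a minor from boundedly many neighbouring blocks. A cross on the four corners $u^1,\bar u^1,\bar u^\ell,u^\ell$ therefore gives the desired exchange.

Suppose there is none, and take a flat drawing with respect to the corners. Each $v^a$ has four paths to the corners that are disjoint apart from $v^a$. For $1<a<\ell$ they start up, down, left and along $P_a$. For $a\in\{1,\ell\}$ the extra edge replaces the missing direction. So every $v^a$ is a node. The same holds for $u^2$ and for the mirror images.

The traces of $u^1v^1\cdots v^\ell u^\ell$ and of its mirror image cut the disc into three regions. The connected set $\{u^2,\dots,u^{\ell-1}\}$ is adjacent to every vertex of the first of these paths and avoids $P_1$. So it lies in the left region, where it prevents any path of $B$ from joining two nonconsecutive $v^a$. The same holds on the right. Each path of a cross in $B$ joins nonconsecutive vertices, so both paths would be traced in the middle region. This is impossible. ∎

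A subchain without exceptional blocks in (3) is called a *strip*. Gluing the flat drawings of its blocks gives a drawing of its part of $\Sigma$ in a rectangle. The nodes $v_i^1,\dots,v_i^\ell$ lie from top to bottom on a vertical line that meets the drawing nowhere else.

A *traverse* of a subchain is a path in $\Sigma$ joining its end separators and meeting them only in its ends. Every node off a traverse lies *above* or *below* it. If $v_i^a$ lies below $j$ disjoint traverses, then $a>j$.

A *spoke* is an edge between $U$ and $\Sigma$. Let $\ell\ge4$, and let $hy$ be a spoke with $h\in U\setminus\{s,t\}$. By Lemma 4, either every path from $y$ to the rows within $\Sigma$ meets row $\ell$ first, or every such path meets row 1 or 2 first. We call the spoke a *bottom* or *top* spoke accordingly. In all other cases we call spokes top spokes.

**Lemma 5.** *In a subchain of a strip with $\ell\ge4$, let $hy$ be a spoke with $h\neq s,t$. Let $R$ be a path in $\Sigma$ from $y$ to a separator vertex $z$.*

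1. *If $hy$ is a top spoke, $z$ does not lie below two disjoint traverses that avoid $R$.*
2. *If $hy$ is a bottom spoke, $z$ does not lie above a traverse that avoids $R$.*

*Proof.* (1) Suppose that $Q_1,Q_2$ are such traverses, with $Q_1$ above $Q_2$. For $a=1,2$, take the uppermost left-to-right path in the union of the traces of $P_a$ and $Q_a$. It has the same ends as $P_a$ and runs weakly above both traces. The two paths obtained are disjoint from each other and from the traces of $P_3,\dots,P_\ell$. They contain no node of $R$.

Replace each skeleton edge of path $a$ by the corresponding part of $Q_a$ if $Q_a$ traces this edge, and by that of $P_a$ otherwise. Different rows use different cells. After shortening walks to paths we have a new linkage.

The two new rows avoid $R$. Indeed, a cell shared by new row $a$ and $R$ has a third node on $R$, so the cell lies below $Q_a$. The skeleton edge used by the new row runs weakly above $Q_a$. It is therefore traced by $Q_a$, and we used a part of $Q_a$, which avoids $R$.

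The vertex $z$ lies in a row numbered at least 3. As $hy$ is a top spoke, Lemma 4(1) shows that the first such row met by $R$ is row 3. Thus $h$ is attached to row 3, contrary to Lemma 4(2).

(2) Reroute $P_\ell$ in the same way, along the lowermost path in its union with the traverse. Then $h$ is attached to row $\ell-1$. ∎

### 3.3 A monotone quantity

Fix a family on a strip. A *port* is the set of all top spokes, or of all bottom spokes, of one apex. A path is *local* if it lies in one block and has no inner vertex in a separator.

A pair $(a,\rho)$ of a row and a port is *live* if some $D(\sigma,\tau)$ has a local directed path, in either direction, between a vertex $v_i^a$ and the apex of $\rho$ that uses a spoke in $\rho$. The port is then also called live. We assume:

> $(*)$ No $D(\sigma,\tau)$ has a local directed path that joins two apices and contains a changed edge.

**Lemma 6.** *There is a constant $q$ with the following property. Take $q$ consecutive subchains, called intervals, of a strip satisfying $(*)$. For any two states $\sigma<\tau$, one of the following holds on some interval $J$.*

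- *(a) The sequence $\varphi(v_i^\ell)$ is monotone in $i$.*
- *(b) For some live pair $(a,\rho)$ with apex $h$, the numbers $\varphi(v_i^a)-\varphi(h)$ are all nonnegative or all nonpositive.*
- *(c) For some live port $\rho$, no local directed path with a changed edge enters the apex through $\rho$, or no such path leaves it through $\rho$.*

*Proof.* Suppose that all three fail on every interval. A *stretch* is a union of consecutive intervals. We will shrink the stretch a bounded number of times, each time by a constant factor. Choose $q$ so that the middle third of the final stretch contains two intervals.

By Lemma 1 we can follow $D(\sigma,\tau)$ forwards or backwards from any separator vertex in $\Sigma$ until we reach an apex or an end of the stretch. Call the result an *out-path* or *in-path*. Such a path can reach an apex only through a live port.

*Choosing traverses.* We construct a set $\mathcal Q$ of disjoint directed traverses. If no port is live, start with $\mathcal Q=\emptyset$.

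Otherwise, the failure of (b) shows that each apex with a live port has separator vertices of strictly larger and strictly smaller $\varphi$ in every interval. In particular it is neither $s$ nor $t$. Take a separator vertex in the middle third whose $\varphi$ exceeds that of all such apices. Its in-path reaches no apex, so it contains a traverse of an outer third. Pass to that third and repeat with a vertex of small $\varphi$ and its out-path. This gives two disjoint directed traverses, with which we start $\mathcal Q$. Whenever the stretch shrinks, we shorten the members of $\mathcal Q$.

While an outer third has a directed traverse disjoint from $\mathcal Q$, pass to that third and add the traverse. Since $\varphi$ is monotone along it, we can then pass to one of $w+1$ equal parts so that, for every apex $h$, the new traverse has $\varphi\le\varphi(h)$ throughout or $\varphi\ge\varphi(h)$ throughout. The first two traverses already have this property for apices with live ports. There are at most $\ell$ additions.

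Now every in-path or out-path from the middle third meets $\mathcal Q$ or reaches an apex. Hence $\mathcal Q\neq\emptyset$. Let $Q$ be its bottommost member.

*Excluding ports below $Q$.* For $\ell\le3$, call a port *critical* if it is live with row $\ell$. For $\ell\ge4$, call it critical if it is a live bottom port. We have:

> $(\dagger)$ An in-path or out-path that starts below $Q$ in the middle third and avoids $Q$ reaches an apex through a critical port.

Such a path avoids all of $\mathcal Q$, so it reaches an apex through a live port. Hence $|\mathcal Q|\ge2$, and its last separator vertex in $\Sigma$ lies below two traverses. For $\ell\le3$ this vertex must be in row $\ell=3$. For $\ell\ge4$ apply Lemma 5(1). This proves $(\dagger)$.

We claim that no port is critical. Otherwise, after reversing all arcs and negating $\varphi$ if necessary, some critical port $\rho$ has an apex $h$ with $\varphi\le\varphi(h)$ on $Q$. Choose it with $\varphi(h)$ maximal. It suffices to find a separator vertex $z$ in the middle third, below $Q$, with $\varphi(z)>\varphi(h)$. Its in-path avoids $Q$, so $(\dagger)$ contradicts maximality.

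For $\ell\le3$, the failure of (b) gives such a vertex in row $\ell$.

Let $\ell\ge4$. In each of two intervals in the middle third, the failure of (c) gives a local directed path with a changed edge that enters $h$ through $\rho$. Extend it backwards from its last changed edge to the first separator vertex $z$. By $(*)$, $z\in\Sigma$. Moreover $\varphi(z)>\varphi(h)$.

This path can meet $Q$ only after its last changed edge, where $\varphi=\varphi(h)$. The vertices of $Q$ with this value span a path of unchanged tight edges, and all unchanged tight edges form a forest. So at most one spoke at $h$ leads to these vertices along unchanged edges. Hence one of our two paths avoids $Q$. By Lemma 5(2), its vertex $z$ lies below $Q$. This proves the claim.

*The bottom row.* By $(\dagger)$, every in-path and out-path of a vertex $v_i^\ell$ in the middle third meets $Q$. Say that $Q$ runs from left to right, and suppose that $\varphi(v_i^\ell)<\varphi(v_{i+1}^\ell)$. Using $Q$, we obtain a directed path from the left end to $v_{i+1}^\ell$ and one from $v_i^\ell$ to the right end. Their values of $\varphi$ make them disjoint, but their traces must cross. So (a) holds in the middle third, a contradiction. ∎

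### 3.4 Counting types

**Proposition 7.** *Let $c\ge2$. If a chain has at most $c$ blocks and a family has at most $c$ types on each block, then it has $c^{O(1)}$ types on the chain.*

*Proof.* We use induction on the rank $r\le w$. We may keep one state of each type and count states. We may also cut the family into polynomially many pieces, or replace its size $N$ by $N^{\Omega(1)}/c^{O(1)}$, a bounded number of times.

Condition $(*)$ can be enforced on any chain. Colour each pair of states by the weak signs of $\varphi(h)-\varphi(h')$ for all apices $h,h'$. Take a monochromatic sequence, and apply Lemma 2 to all blocks and all pairs of apices. Tied vertices are not joined by a directed path with a changed edge, so each piece satisfies $(*)$. This settles $r=0$, because then every changed edge of a block would lie on a path forbidden by $(*)$.

Let $r\ge1$. Call a separator *thin* if it has fewer than $r$ non-apex vertices once tied vertices are contracted. We will use the following observation several times.

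> *Cutting.* If we cut a chain at thin separators and each part has polynomially many types, then so has the chain.

To see this, treat each part as one block. Without the first and last part, the contracted chain has smaller rank.

*Step 1: linked chains.* Suppose that a block has two separators with $r$ non-apex vertices, but no $r$ disjoint paths between them that avoid $U$. Menger's theorem splits it at a new thin separator. After all such splittings, cut at all thin separators. Apart from their first and last blocks, the parts are linked or have smaller rank. So we may assume that the chain is linked.

*Step 2: uniform chains.* Use a second induction, on the number of features. Starting from the left, divide the chain into minimal subchains that have all its features, and a remainder. The remainder, and each of these subchains without its last block, has fewer features or smaller rank. So all of them have polynomially many types. Set the remainder aside and treat each minimal subchain as one block. The result is uniform.

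If it has at most $n_0$ blocks, we are done. Otherwise Lemma 4 divides it into boundedly many strips and single blocks. It remains to treat a strip, on which we enforce $(*)$.

*Step 3: strips.* Use a third induction, on the number of live pairs. By Lemma 3 we may assume that the states have pairwise distinct types on each of $q$ intervals. Colour each pair of states by an outcome of Lemma 6, recording the interval, row, port and direction. Pass to a monochromatic sequence, with interval $J$. It suffices to bound its number of types on $J$.

*Outcome (b).* Each difference $\pi(v_i^a)-\pi(h)$ is monotone along the sequence. Apply Lemma 2 to all these differences and the blocks containing their vertices. For each piece, cut $J$ wherever $v_i^a$ is tied to $h$. These separators are thin. In the parts, apart from their end blocks, $(a,\rho)$ is no longer live. The third induction and Cutting finish this case.

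*Outcome (c).* Let $h$ be the apex of $\rho$, and fix a block. In a state, consider the local paths in this block that leave $h$ through $\rho$ and whose edges, except possibly the last, are tight. Let $\kappa$ record the edges of these paths and their segments. It takes at most $c$ values.

Suppose that two states have the same $\kappa$ but some recorded edge varies between them. Choose such an edge $e$ with a shortest witnessing path. The earlier edges of this path stay tight on the same segments. The edge $e$ returns to its segment, so in different steps of the sequence it moves in both directions. The path therefore enters $h$ in one step and leaves it in another, contrary to (c).

So $\kappa$ never returns to a value it has left. Cut the sequence into polynomially many pieces on which $\kappa$ is constant for every block. In such a piece, a local directed path starting or ending at $h$ through $\rho$ consists of edges that stay tight on the same segments. Its ends are therefore tied. Cut $J$ at the separators having a vertex of $\Sigma$ tied to $h$, and finish as in (b).

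*Outcome (a).* Put $z_i=v_i^\ell$. All differences $\pi(z_i)-\pi(z_j)$ with $i<j$ are monotone along the sequence, in the same direction. Apply Lemma 2 to $z_{i-1},z_i$ and $B_i$ for every $i$, and fix a piece.

Call $B_i$ *rigid* if $z_{i-1}$ and $z_i$ are tied by a path inside $B_i$. A run of rigid blocks has smaller rank after contraction, because its vertices $z_i$ become one apex. So it has polynomially many types.

If $B_i$ is not rigid, no state of the piece has a tight path from $z_{i-1}$ to $z_i$ inside $B_i$. Should these vertices be tied in a subfamily, their tight path contains another vertex of $X_{i-1}\cup X_i$. One of these two separators is then thin.

Divide $J$ into *windows* with $2w$ nonrigid blocks each, and a remainder with fewer. Each has polynomially many types. Apply Lemma 2 again, to every window and all pairs $z_i,z_j$ in it, and fix a piece.

A window contains $2w+1$ vertices $z_i$ that are pairwise separated by nonrigid blocks. In any state, the spanning tree joins each of them within the window to one of its at most $2w$ end vertices. So two of them are joined by a tight path in the window, and by Lemma 2 they are tied. The consecutive differences between them are monotone in one direction and have a constant sum, so they are all constant. Hence the ends $z_{i-1},z_i$ of some nonrigid block are tied.

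Every window therefore contains a thin separator. Cut at one in each window. Every part lies within two consecutive windows, counting the remainder as one, so Cutting applies. ∎

*Proof of Theorem 1.* Add $s$ and $t$ to all bags of a path decomposition with $O(m)$ bags, and assign each edge to a bag containing it. This gives a chain whose blocks cover $H$ and have at most $w^2$ edges each. Each staircase has $O(m)$ segments. By Proposition 7, $f$ has $m^{O(1)}$ slopes for every set $X$ of sources. Now apply (1) and Fact A, and integrate the pattern to obtain $W$. ∎

Grids of fixed height satisfy the hypothesis. They have bounded pathwidth, and $Y_k$ is nonplanar for large $k$. Their minors also have bounded outerplanarity. In any plane drawing of $Z_k$, however, the 4-cycle on two consecutive pairs separates the earlier pairs from the later ones, so the outerplanarity of $Z_k$ is unbounded.

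## 4 Lower bounds on all other classes

**Theorem 2.** *Consider one of the following sets of networks, with any number of sources and with parallel arcs allowed:*

- *the networks, with any number of exits, in a minor-closed class that contains all forests, all $Z_k$, or all $Y_k$;*
- *the two-terminal series-parallel digraphs whose only exit is the end-terminal;*
- *the outerplanar networks with one exit.*

*The set contains arbitrarily large acyclic networks, with numbers of $O(\log^2m)$ bits, whose arrival patterns have $m^{\Omega(\log m)}$ breakpoints. Unless ETH fails, $W$ cannot be computed in time $m^{o(\log m)}$ on this set, even for numbers of this size.*

In this section we identify all sources with $s$ and all exits with $t$. The horizon $T$ exceeds the sum of all transit times, and the supplies are so large that $p=o_S$ on $[0,T]$.

Let $G$ arise from $G'$ by contracting a forest and deleting edges, keeping $s$ and $t$. Call $G$ a *level minor* of $G'$ if the vertices of $G'$ have levels $\lambda$, with $\lambda(s)>\lambda(t)$, such that:

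- every edge of $G$ is *level* in $G'$, meaning that its ends have equal levels;
- every edge of $G'$ that is not level lies on a strictly descending $s$-$t$-path.

The second condition holds if every vertex other than $s$ has a higher neighbour and every vertex other than $t$ has a lower one.

Let $G_0$ consist of two edges $e_1,e_2$ from $s$ to a vertex $u$, and an edge $e_0$ from $u$ to $t$. A *tower* is a sequence $G_0,G_1,\dots$ such that, for $i\geq1$:

- $G_{i-1}$ is a level minor of $G_i$;
- $G_i$ has $2^{O(i)}$ edges, and $G_i+st$ is 2-connected;
- the cycle $C_i$ formed by $e_1,e_2$ and contracted edges contains an edge $g_i$ that is not level in $G_i$.

**Lemma 8.** *Towers can be obtained, by identifying sources and exits, from trees, from subgraphs of Zadeh graphs, from the graphs $Y_k$, and from outerplanar graphs with one exit.*

*Proof.* The size and connectivity conditions are immediate in each construction.

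*Trees.* Start with a star with centre $u$, two source leaves and one exit leaf. In each step, every old terminal becomes an ordinary vertex and receives a new source leaf and a new exit leaf. Give new sources level $1$, new exits level $-1$, and all other vertices level $0$. At each old terminal, contract the new edge matching its former role and delete the other. The cycle passes through $s$, so it contains a new edge that is not level.

*Zadeh graphs.* Start with sources $s_1,s_2$, exits $t_1,t_2$, and edges $s_1u,s_2u,ut_1$. In each step, for $a=1,2$, add a new source and a new exit, both adjacent to $s_a$ and $t_a$, which take over their roles. Levels and contractions are as for trees. After $i$ steps we have a subgraph of $Z_{2i+2}$.

*The graphs $Y_k$.* Let $s$ and $t$ be the first vertices of rows 2 and 1, respectively. Then $G_0$ is a minor of $Y_2$, with $e_1,e_2$ on the square in rows 2 and 3. We show that $Y_n$ is a level minor of $Y_{11n+1}$. Give the apex level 0, repeat the following pattern $n$ times, and append a copy of its first column.

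$$\begin{array}{ccccccccccc}
\ominus&\ominus&\ominus&-3&-2&-2&\ominus&\ominus&\ominus&\ominus&\ominus\\
\oplus&0&\ominus&-3&-1&-1&\ominus&\oplus&\oplus&\oplus&\oplus\\
\oplus&0&\ominus&\ominus&\ominus&\ominus&\ominus&\oplus&3&1&1\\
\oplus&\oplus&\oplus&\oplus&\oplus&\oplus&\oplus&\oplus&3&2&2
\end{array}$$

The entries $\oplus$ form a path from $s$ and receive strictly decreasing levels above 3. The entries $\ominus$ form a path from $t$ and receive strictly increasing levels below $-3$. All vertices have the required higher and lower neighbours.

In each period the following edges are level:

- both apex edges and the middle rung in column 2;
- the top rung in column 4 and the bottom rung in column 9;
- the edges of rows 1 and 2 between columns 5 and 6;
- the edges of rows 3 and 4 between columns 10 and 11.

Keep these edges, except for the row edges of the last period. Contracting all other row edges and deleting the rest gives $Y_n$. Each cycle $C_i$ is a rectangle in rows 2 and 3. It contains an edge between columns 2 and 3 of a period, which is not level.

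*Outerplanar graphs.* A *ladder* of length $n$ rooted at $y$ consists of paths $y\,a_1\cdots a_n$ and $y\,b_1\cdots b_n$ and rungs $a_jb_j$. Starting from $t$, repeatedly attach ladders at existing vertices, and finally attach sources as leaves. Such graphs are outerplanar, and a small one has $G_0$ as a minor.

In each step, replace every ladder of length $n$ by one of length $5n$, moving the attachments of column $j$ to column $5j$. Relative to the root, give the pairs $(a_j,b_j)$ the levels
$$(3,1),\ (3,2),\ (4,6),\ (5,6),\ (7,7),$$
and repeat this pattern with a shift of 7. Each period has a level edge in each of the two paths, followed by a level rung. These represent the old ladder.

Replace every old source leaf by a ladder of length one, rooted at its neighbour, with relative levels $(1,1)$. Then attach a new source to every vertex other than $t$, and put all sources on a common top level. The rung of a short ladder represents the old leaf edge: contract one of its ends to the root and the other to its new source. All vertices have the required neighbours, and the cycle again passes through $s$. ∎

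*Proof of Theorem 2.* Fix a tower and $d\ge1$, and put $K=2^d$.

*Constructing the states.* We construct $K^i$ integral pairs of a flow and a potential on $G_i$, indexed by $(j_1,\dots,j_i)\in\{0,\dots,K-1\}^i$. Start with the zero pair on $G_0$. Lift each pair from $G_{i-1}$ to $G_i$ by giving contracted edges tension zero and deleted edges flow zero.

Replace the levels $\lambda$ of $G_i$ by their ranks. Let $\xi$ be a sum of unit flows on descending $s$-$t$-paths, one through each edge that is not level. To every lifted pair add
$$j_iM_i\,(\xi,\lambda),\qquad j_i=0,\dots,K-1,$$
where $M_i$ exceeds twice the largest absolute flow, flow value or potential difference so far by at least 5.

This does not affect the edges of $G_{i-1}$. On a new edge, the points (flow, tension) with a given $j_i$ form a *cluster*. It is horizontal if the edge is contracted and vertical if it is deleted. On a level edge all clusters coincide. On any other edge they are strictly ordered in both coordinates, with gaps of at least 5. We regard the single points on $e_1,e_2$ as horizontal clusters and the point on $e_0$ as a vertical one. The flow value and $\pi(s)-\pi(t)$ both increase strictly with $(j_i,\dots,j_1)$ in lexicographic order.

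*Constructing the network.* Choose an acyclic orientation of $G_d$ in which every edge lies on a directed $s$-$t$-path. One exists because $G_d+st$ is 2-connected. Add to all pairs one large positive flow and one steeply decreasing potential, so that all flows and tensions are at least 2.

For each edge, draw an integral staircase through its clusters, with horizontal clusters on horizontal segments and vertical clusters on vertical segments. Let it start at flow zero, and keep every point at distance at least 2 from the corners. At most $K$ horizontal segments, all of nonnegative height, are needed. They become parallel arcs.

All our pairs are now states. They give $K^d$ points on the staircase of $f$, no two on one segment. So $p$ has $\Omega(2^{d^2})$ breakpoints. We have $m=2^{\Theta(d)}$, and all numbers are $2^{O(d^2)}$. This proves the breakpoint bound for all sets but the series-parallel one.

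*Series-parallel digraphs.* Use the tree tower. Orient the tree away from one source, except that the other sources point into the tree. Every inner vertex has an entering and a leaving arc, so this orientation is admissible. For each other source $y$, add an arc of capacity zero to $y$ from the parent of its neighbour. Then identify the exits. The result is an out-tree with its leaves identified, in which some arcs have a parallel path of length two. This is a two-terminal series-parallel digraph.

*The reduction.* Under ETH, Subset Sum with $n$ numbers of $O(n)$ bits cannot be solved in time $2^{o(n)}$. This follows from the sparsification lemma [10] and the standard reduction from 3-SAT. Let $n=d^2$, and split the numbers into $d$ groups of size $d$. Let $a_{i,0},\dots,a_{i,K-1}\in[0,A]$ be the subset sums of group $i$, and let $\beta\in[0,dA]$ be the target. Put
$$L=dA+1,\qquad \varepsilon_{i,j}=L+a_{i,j},\qquad z^*=dL+\beta,\qquad \Lambda=4d(L+A)+4 .$$

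Multiply all transit times and potentials by $\Lambda$. Traverse $C_d$ against the direction of $e_2$. On $g_i$, change the transit time of the arc belonging to cluster $j$ by $\pm\varepsilon_{i,j}$, with the sign that lengthens this traversal. Increase the transit time of $e_2$ by a parameter $z$. In the state indexed by $(j_1,\dots,j_d)$, the signed length of $C_d$ changes from zero to
$$\sum_i\varepsilon_{i,j_i}-z .$$

> *Claim.* The function $W(z)$ fails to be differentiable at $z^*$ exactly when the Subset Sum instance has a solution.

By (1), $p(\theta)$ is convex in $z$. It is differentiable in $z$ exactly when all optimal flows agree on $e_2$. So $W$ fails to be differentiable exactly when they disagree for a set of $\theta$ of positive measure.

Suppose that $(j_1,\dots,j_d)$ is a solution, so that $C_d$ has length zero at $z^*$. The contracted edges and $e_1$ form two trees, one containing $s$ and one containing $t$. Correct the potentials along them, by at most $\Lambda/4$, to match the new transit times. The tension on $e_2$ is then correct too.

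All other edges lie on vertical segments with margin $2\Lambda$. We may therefore also shift the potentials on the tree of $t$ by any amount in $[-\Lambda/2,\Lambda/2]$. Independently, we may send one more unit around $C_d$. Both operations preserve the state conditions. Hence optimal flows disagree on $e_2$ for an interval of $\theta$.

Conversely, suppose that they disagree for some nonintegral $\theta$. Add a return arc of cost $-\theta$. The difference of two optimal circulations contains a simple cycle of cost zero through $e_2$. This cycle avoids the return arc, since all other costs are integers, and it uses at most one arc of each $g_i$. Thus
$$z^*\equiv\sum_i\delta_i\varepsilon_{i,j_i}\pmod\Lambda,\qquad \delta_i\in\{-1,0,1\}.$$
By the choice of $\Lambda$ the two sides are equal. Since $(d-1)(L+A)<dL$, all $\delta_i$ equal 1. Hence $\sum_i a_{i,j_i}=\beta$, which proves the claim.

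Between consecutive integers $z$, no cycle cost changes sign. So $f(v)$ is affine in $z$ there, and
$$W(z)=\tfrac12\int\bigl(T-f'(v)\bigr)^2\,dv$$
is a polynomial of degree at most two. The values at $z^*$, $z^*\pm\frac12$ and $z^*\pm1$ therefore determine both one-sided derivatives. Doubling all times makes these five instances integral. An algorithm with running time $m^{o(\log m)}$ would thus solve Subset Sum in time $2^{o(d^2)}=2^{o(n)}$. ∎

## 5 Conclusion

With many sources and uncapacitated exits, and assuming ETH, three families of minors account for all obstacles to exact polynomial evacuation planning on minor-closed classes: trees, Zadeh graphs and the graphs $Y_k$. The lower bound concerns a single number, so a more compact description of the flow cannot remove it. It also shows that the restriction to one source in [15] cannot simply be dropped.

Two questions remain. Our exponents are very large, and the true exponent for grids of a given height is unknown. Moreover, with many sources and only one exit, trees are tractable by [1, 15], while series-parallel and outerplanar graphs are not. We have not determined the exact boundary for that case.

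## Bibliography

[1] N. Baumann and M. Skutella. Earliest arrival flows with multiple sources. *Mathematics of Operations Research*, 34(2):499–512, 2009.

[2] W. W. Bein, P. Brucker, and A. Tamir. Minimum cost flow algorithms for series-parallel networks. *Discrete Applied Mathematics*, 10:117–124, 1985.

[3] T. Böhme, J. Maharry, and B. Mohar. $K_{a,k}$ minors in graphs of bounded tree-width. *Journal of Combinatorial Theory B*, 86:133–147, 2002.

[4] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019. arXiv:1311.5935.

[5] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[6] R. Fabila-Monroy and D. R. Wood. Rooted $K_4$-minors. *Electronic Journal of Combinatorics*, 20(2):P64, 2013. arXiv:1102.3760.

[7] L. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23:71–80, 1998.

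[8] L. R. Ford, Jr. and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[9] D. Gale. Transient flows in networks. *Michigan Mathematical Journal*, 6(1):59–63, 1959.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[11] E. Minieka. Maximal, lexicographic, and dynamic network flows. *Operations Research*, 21(2):517–527, 1973.

[12] G. J. Minty. Monotone networks. *Proceedings of the Royal Society A*, 257:194–212, 1960.

[13] N. Robertson and P. D. Seymour. Graph minors I. Excluding a forest. *Journal of Combinatorial Theory B*, 35:39–61, 1983.

[14] N. Robertson and P. D. Seymour. Graph minors IX. Disjoint crossed paths. *Journal of Combinatorial Theory B*, 49:40–77, 1990.

[15] S. Ruzika, H. Sperber, and M. Steiner. Earliest arrival flows on series-parallel graphs. *Networks*, 57(2):169–173, 2011.

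[16] M. Schlöter and M. Skutella. Fast and memory-efficient algorithms for evacuation problems. In *Proceedings of SODA*, pages 821–840, 2017.

[17] M. Skutella. An introduction to transshipments over time. arXiv:2312.04991, 2023.

[18] W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Operations Research*, 19:1602–1612, 1971.

[19] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
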